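# How Diffuse Must a Gaussian Imagination Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit agent that substitutes Gaussian distributions for the true ones is commonly thought to be safe if it overstates its variances. We determine how large the overstatement must be when actions are correlated. Consider a Bernoulli bandit with $\mathcal A$ actions and an essentially Gaussian prior. The agent knows this prior but inflates its covariance, and the noise variance, by factors of which the smaller is $K$. We construct bandits on which Gaussian information-directed sampling incurs Bayesian regret $T^{1-\delta}$ unless $K$ is at least of order $\mathcal A/\log T$. With the correct prior and only $O(\log T)$ actions, both this agent and Gaussian Thompson sampling incur nearly linear regret, however diffuse the likelihood. Under the best choice of inflation factors, Gaussian information-directed sampling has worst-case Bayesian regret $\mathcal A\sqrt T$ up to logarithmic factors, which is $\sqrt{\mathcal A}$ times the optimal rate.

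## 1 Introduction

In 1971, three petroleum engineers explained why the winners of oil lease auctions were so often disappointed: a tract goes to whoever overestimates it most (Capen et al., 1971). A Bayesian with a correct model needs no adjustment for this winner's curse, since the posterior already accounts for selection (Dawid, 1994). We show that a cautious Bayesian, one who overstates variances, loses this protection, and that in bandit learning the loss can be nearly total.

Liu, Devraj, Van Roy, and Xu (2022) use the term *Gaussian imagination* for the practice of running a Gaussian agent on a non-Gaussian bandit. They give an $O(\mathcal A\sqrt{T\log T})$ bound on the Bayesian regret of Gaussian Thompson sampling (TS) and Gaussian information-directed sampling (IDS) in a Bernoulli bandit. Their framework permits correlated actions, but it rests on an optimism assumption, which they derive from diffuseness only for independent actions. They ask whether the gap to the optimal rate $\sqrt{\mathcal AT}$ (Bubeck and Liu, 2013) is fundamental.

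We show that no dimension-free amount of diffuseness yields optimism. At inflation level $K$, regret can exceed $\sqrt T$ by a factor $\exp(\Omega(\mathcal A/K))$. For $K\ge16$, we match this exponent up to a factor $\log\log T$. Avoiding the blow-up forces IDS to take $K$ nearly as large as $\mathcal A$, and the resulting over-exploration costs $\mathcal A\sqrt T$.

The question therefore has a two-part answer. When optimism holds with variances of constant order, the factor $\sqrt{\mathcal A}$ can be removed. For an IDS agent that keeps the prior's correlations and relies on diffuseness for protection, it cannot. Our lower bounds do not cover agents that discard the correlations. Gaussian TS with independent actions, for instance, attains $O(\sqrt{\mathcal AT\log\mathcal A})$ (Agrawal and Goyal, 2017).

The closest earlier work is Hamidi and Bayati (2020), from which we take the idea of adding up the biases of many small blocks. They show that misspecified linear TS can have linear regret for exponentially long. Their example with mismatched variances uses a schedule of changing action sets to dictate what is sampled. Its bias per block is of order $1/K$ in our notation, which corresponds to the exponent $\mathcal A/K^2$. Their fixed-action example uses a wrong prior mean or an understated covariance. Our example has fixed actions and Bernoulli rewards, allows the correct prior, covers IDS, and reaches the exponent $\mathcal A/K$.

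Adaptive sampling is known to bias sample means (Nie et al., 2018), and an adversarial design can bias least squares by order $\sqrt d$ standard errors in dimension $d$ (Lattimore, 2023). Here the agent chooses the harmful design itself. Jaiswal et al. (2026) bound from below the over-exploration of inflated linear TS. Our Proposition 1 is a bound of that kind, and our main work is to show that the inflation is needed.

## 2 Bandit Environments

This section introduces the environments and agents, and states the upper bounds that serve as our baseline.

### 2.1 Formulation

The real environment has $\mathcal A\ge2$ actions and a random mean vector $\theta\in[0,1]^{\mathcal A}$. Given $\theta$, action $a$ yields independent $\mathrm{Bernoulli}(\theta_a)$ rewards. The Bayesian regret is
$$\mathcal R(T)=\mathbb E\sum_{t=0}^{T-1}\Big(\max_a\theta_a-\theta_{A_t}\Big).$$

The agent imagines a mean vector $\tilde\theta\sim\mathcal N(\mu_0,\Sigma_0)$ and Gaussian noise of variance $\sigma^2$. Applying Bayes' rule for this model to the real history gives a posterior $\mathcal N(\mu_t,\Sigma_t)$. We write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for probabilities and expectations under the current posterior.

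A real prior is *admissible* if it is $\mathcal N(\mu,\Sigma)$ conditioned on $[0,1]^{\mathcal A}$, where $\Sigma$ is positive definite and the conditioning event has probability at least $0.99$. This implies $\Sigma_{a,a}\le1$. For an admissible prior we consider the imaginations
$$\mu_0=\mu,\qquad \Sigma_0=\kappa\Sigma,\qquad \kappa\ge1,\qquad \sigma^2\ge 1/4 .$$
Since Bernoulli variances are at most $1/4$, we define the *diffuseness* as
$$K=\min\{\kappa,\,4\sigma^2\}.$$
When $\kappa=1$, the KL-divergence from the real prior to the imaginary one is below $0.011$.

### 2.2 Information Ratio

Let $M_t=\tilde{\mathbb E}\max_a\tilde\theta_a$. The imaginary regret of action $a$, and the information it provides about $\tilde\theta$, are
$$\Delta_{t,a}=M_t-\mu_{t,a},\qquad I_{t,a}=\tfrac12\ln(1+\Sigma_{t,a,a}/\sigma^2).$$
For an action distribution $\pi$, let $\Delta_t(\pi)$ and $I_t(\pi)$ be the corresponding averages. An agent's information ratio $\Gamma$ is the supremum of $\Delta_t(\pi_t)^2/I_t(\pi_t)$ over histories, where $\pi_t$ is its action distribution.

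The two agents are those of Liu et al. Gaussian TS plays each action with its posterior probability of being optimal. Gaussian IDS (Russo and Van Roy, 2018) plays a distribution that minimizes $\Delta_t(\pi)^2/I_t(\pi)$, with ties broken arbitrarily.

We use the standard first-order condition for IDS. Suppose all $\Delta_{t,a}$ are positive and some $I_{t,a}$ is positive. Let $\pi$ be a minimizer, and set $\lambda=\Delta_t(\pi)/(2I_t(\pi))$ and $\Lambda=M_t-\Delta_t(\pi)/2$. Then
$$\mu_{t,a}+\lambda I_{t,a}\le\Lambda\quad\text{for all }a,\qquad\text{with equality if }\pi(a)>0. \tag{1}$$
The inequality says that the derivative of the ratio toward action $a$ is nonnegative. Averaging it over $\pi$ gives an identity, which forces equality on the support.

### 2.3 Regret Bound

The optimism assumption of Liu et al. is that $\mathbb E M_t\ge\mathbb E\max_a\theta_a$ for all $t$. Let $\bar v=\max_a\Sigma_{0,a,a}$ and $\mathcal I=\frac{\mathcal A}{2}\ln(1+\bar vT/\sigma^2)$.

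**Theorem 1.** *Consider any agent with information ratio $\Gamma$.*

*(i) For any real prior, if optimism holds, then*
$$\mathcal R(T)\le\sqrt{\Gamma\mathcal IT}+\sqrt{(\sigma^2+\bar v)\Big(\mathbb E\|\theta-\mu_0\|^2_{\Sigma_0^{-1}}+\tfrac{\mathcal I}{2\sigma^2}\Big)T}.$$

*(ii) For an admissible prior and $K\ge16$, whether or not optimism holds,*
$$\mathcal R(T)\le4\,(4\log_2 2T)^{8\mathcal A/K}\sqrt{\Gamma\mathcal IT}.$$

*Gaussian TS and Gaussian IDS satisfy $\Gamma\le8(\sigma^2+\bar v)\ln 2\mathcal A$.*

The proof combines known techniques and appears in Appendix A. For admissible priors and fixed $\kappa$ and $\sigma$, part (i) gives both agents regret $O(\sqrt{\mathcal AT\log\mathcal A\log T})$ under optimism. Its second term depends on $\sigma$, unlike the excess term stated by Liu et al. Appendix C shows that such a dependence is necessary.

## 3 The Limits of Diffuse Imagination

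### 3.1 Main Theorem

**Theorem 2.** *For each $\delta\in(0,1/2)$ there is a constant $C$ with the following property. Let $\kappa\ge1$ and $\sigma^2\ge1/4$, and suppose that*
$$T\ge(2K)^C\qquad\text{and}\qquad\mathcal A\ge CK\ln T.$$
*Then there is an admissible prior under which Gaussian IDS has $\mathcal R(T)\ge T^{1-\delta}$. If in addition $\ln T\ge CK$, Gaussian TS has $\mathcal R(T)\ge T^{1-\delta}$ under the same prior. For $\kappa=1$, a single prior serves for all $\sigma^2\in[1/4,T^{1-\delta}]$.*

Fix $\kappa$ and $\sigma$, however large, and take $\delta=1/4$ and $T=\lfloor e^{\mathcal A/(CK)}\rfloor$. For large $\mathcal A$, both agents have
$$\mathcal R(T)\ge e^{\Omega(\mathcal A/K)}\sqrt T.$$
The exponential factor in Theorem 1(ii) is therefore necessary. By Theorem 1(i), optimism fails in these examples.

### 3.2 Optimally Tuned Agents

Greater diffuseness carries its own cost.

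**Proposition 1.** *There is an absolute constant $c>0$ such that, for all $\mathcal A,T,\kappa,\sigma$, some admissible prior gives both agents*
$$\mathcal R(T)\ge c\min\Big\{T,\ \sigma\sqrt{T\min\{\mathcal A,e^{K/2}\}}\Big\}.$$

For either agent, let $\mathcal R^*=\inf_{\kappa,\sigma}\sup\mathcal R(T)$, where the supremum is over admissible priors. The tuning may depend on $\mathcal A$ and $T$, but it is chosen before the prior.

**Corollary 1.** *There are absolute constants $c,C>0$ such that*
$$c\,\mathcal A\sqrt{T/\ln T}\ \le\ \mathcal R^*_{\rm IDS}\ \le\ C\mathcal A\sqrt{T\ln\mathcal A\,\ln T\,\ln\ln T}\qquad\text{for }\ \mathcal A^C\le T\le e^{\mathcal A/(C\ln\mathcal A)},$$
*and $\mathcal R^*_{\rm TS}\ge c\sqrt{\mathcal AT\ln T}$ for $\mathcal A^C\le T\le e^{\sqrt{\mathcal A}}$.*

*Proof.* For the upper bound, apply Theorem 1(ii) with $\kappa=4\sigma^2=16\mathcal A\ln(4\log_22T)$.

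For the lower bounds, let $C_0\ge2$ be the constant of Theorem 2 for $\delta=1/4$, and take $C\ge2C_0$. Put $K_0=\mathcal A/(C_0\ln T)$ for IDS and $K_0=(\ln T)/C_0$ for TS. In both cases $2\ln\mathcal A\le K_0\le\mathcal A/2$.

If $K\le K_0$, Theorem 2 gives regret at least $T^{3/4}\ge\mathcal A\sqrt T\ge\sqrt{K_0\mathcal AT}$. If $K>K_0$, then $e^{K/2}\ge\mathcal A$ and $\sigma^2\ge K_0/4$, so Proposition 1 gives regret $\Omega(\sqrt{K_0\mathcal AT})$. ∎

## 4 Examples

Both examples have the form $\theta_a=\bar\theta+sx_a$, where each $x_a$ is an affine function of a latent vector $g$. The real law of $g$ is $\mathcal N(0,I/\kappa)$, conditioned on $\theta\in[0,1]^{\mathcal A}$. The imaginary law is $\mathcal N(0,I)$. These covariances of $\theta$ are singular. Appendix B makes them positive definite at the cost of a factor of two in regret.

We rescale each reward $R$ to $y=(R-\bar\theta)/s$ and set $h=s^2/\sigma^2$. The agent regards $y$ as $\tilde x_a$ plus noise of variance $1/h$. From here until the appendices, $M$, $\Delta$, and the posterior means $\hat x_a$ are expressed in the units of $x$, and time subscripts are dropped. Any unused actions have $x_a=0$.

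We write $\bar\Phi$ for the standard normal tail. For $u,v\ge0$ and standard normal $Z$,
$$\tfrac{1}{2\sqrt2}e^{-u^2}\le\bar\Phi(u)\le\tfrac12e^{-u^2/2},\qquad \bar\Phi(u+v)\le e^{-uv}\bar\Phi(u),\qquad \mathbb E(Z-u)_+\le\tfrac{1}{\sqrt{2\pi}}e^{-u^2/2}. \tag{2}$$

### 4.1 Independent Actions: Proof of Proposition 1

Let $n=\min\{\mathcal A-1,\lfloor e^{K/2}\rfloor\}$, $\bar\theta=1/2$, and $s=\min\{1/10,\sigma\sqrt{n/T}\}$. There are $n$ actions with $x_a=g_a$, and a *safe* action with $x=4$. Before conditioning, $\theta$ leaves the cube with probability at most $ne^{-25K/2}\le e^{-12}$.

After $n_a$ plays of action $a$, its posterior precision is $k_a=1+hn_a$, and
$$\hat x_a=\frac{(k_a-1)g_a+N_a}{k_a},\qquad N_a=h\sum(y-g_a).$$
Each increment of $N_a$ is sub-Gaussian with variance proxy $h/(4\sigma^2)\le h/K$. Hence $\exp(\pm2KN_a-2Khn_a)$ are supermartingales, and $|N_a|$ ever exceeds $k_a$ with probability at most $2e^{-2K}$. Also $|g_a|>2$ with probability at most $e^{-2K}$. Since $3ne^{-2K}<3/4$, with probability at least $1/4$ these $n$ actions satisfy $|g_a|\le2$ and $|\hat x_a|\le3$ at all times.

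Consider a time at which these bounds hold. Since $hT\le n$, one of the $n$ actions has $k_a\le2$, and so $\tilde{\mathbb P}(\tilde x_a\ge5)\ge q:=\bar\Phi(8\sqrt2)$. Thus TS avoids the safe action with probability at least $q$, and $M-4\ge q$.

If IDS gives the safe action positive probability, (1) yields $\Lambda=4$. Equivalently, $4-\sum_a\pi(a)\hat x_a=M-4\ge q$. Since $\hat x_a\ge-3$, IDS avoids the safe action with probability at least $q/7$.

Each such play costs at least $2s$. Both agents therefore have regret at least $qsT/14$. ∎

### 4.2 Mirrored Pairs

We now give the example behind Theorem 2. Put
$$\ell=\ln T,\qquad z=\sqrt{\delta\ell}/10,\qquad L=1+3200/\delta,\qquad\varepsilon=T^{-\delta/2}.$$
Let $\eta>0$ be a small constant depending only on $\delta$. There are two cases.

* **Case I:** $\kappa\le4\sigma^2/\eta^2$. Set $r=\kappa^{-1/2}$, $\omega=1$, and $\bar\theta=2\eta^2r^2$.
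* **Case II:** $\kappa>4\sigma^2/\eta^2$. Set $r=1/(2\sigma)$, $\omega=-1$, and $\bar\theta=1/2$.

In both cases $\eta K^{-1/2}\le r\le1$. Let
$$d=\lceil\ell/(\eta r)^2\rceil,\qquad\alpha=\sqrt{\eta/d},\qquad s=\eta^2r^2/z,$$
so that $\alpha\le\eta r/\sqrt\ell$. With $g=(g_0,\dots,g_d)$, the actions are
$$x_{i,b}=b\,g_i+\alpha g_0\quad(1\le i\le d,\ b=\pm1),\qquad x_{\rm safe}=z,\qquad x_\star=z+\varepsilon(1-\omega g_0).$$
We call the actions $(i,b)$ *probes* and $\star$ the *prize*. For large $C$ we have $2d+2\le CK\ell\le\mathcal A$. Neither agent plays an unused action, since such an action is uninformative and worse than the safe one.

Within each pair, the agent favors the probe that looks better. In Case I the real noise is very small, so the favored probe really is better and keeps exceeding the agent's shrunken forecast. In Case II it looks better only because of noise, and keeps falling short. In either case the agent attributes part of each surprise to $g_0$. Over $d$ pairs these attributions add up, and the agent becomes certain that the prize is inferior.

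## 5 Proof of Theorem 2

If $\sigma^2>T^{1-\delta}$, Proposition 1 gives regret $cT^{1-\delta/2}\ge T^{1-\delta}$. We therefore assume $\sigma^2\le T^{1-\delta}$ and use the example of Section 4.2.

Constants in $O(\cdot)$ depend only on $\delta$. We first choose $\eta$ small and then $C$ large, and $o(1)$ denotes a quantity that vanishes uniformly as $C\to\infty$. The condition $T\ge(2K)^C$ gives $z\to\infty$, $h=o(1)$, and $d,1/r,1/s\le T^{o(1)}$. In particular,
$$t_1:=\lceil T^{\delta/4}/h\rceil\le T/2.$$

If all $|g_j|\le z$, then all $|x_a|\le2z$ and $\theta$ lies in the cube. The cube thus has probability $1-o(1)$. Let $G$ be the event
$$|g_0|\le\tfrac12,\qquad\max_{i\ge1}|g_i|\le\frac z{40},\qquad\frac12\le\frac{\sqrt\kappa}{d}\sum_{i=1}^d|g_i|\le1.$$
A union bound and Chebyshev's inequality give $\mathbb P(G)\ge0.38-o(1)\ge1/3$. Conditioning on the cube only increases this probability. On $G$, the prize exceeds every other action by at least $s\varepsilon/2$ in mean reward. **Fix $g\in G$ for the rest of the proof.**

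### 5.1 The Imaginary Posterior

With $\sum^{(i)}$ denoting a sum over past plays of pair $i$, define
$$k_i=1+h\sum\nolimits^{(i)}1,\qquad\rho_i=h\sum\nolimits^{(i)}b,\qquad u_i=\frac h{k_i}\sum\nolimits^{(i)}by,\qquad\Psi=\sum_i\Big(h\sum\nolimits^{(i)}y-\rho_iu_i\Big).$$
Note that $|\rho_i|\le k_i-1$. Let $n_\star$ be the number of plays of the prize.

**Lemma 1.** *(i) The posterior of $\tilde g_0$ is $\mathcal N(\hat g_0,1/Q)$ with $\hat g_0=(\alpha\Psi+J)/Q$, where*
$$1\le Q\le1+\alpha^2\sum_ik_i+h\varepsilon^2n_\star,\qquad|J|\le h\varepsilon n_\star/s.$$

*(ii) Given $\tilde g_0$, the pairs are independent, and $\tilde x_{i,b}\sim\mathcal N\big(bu_i+\alpha(1-b\rho_i/k_i)\tilde g_0,\ 1/k_i\big)$.*

*(iii) Playing $(i,b)$ and observing $y$ adds $hw(y-bu_i)$ to $\Psi$. Here $w=1-b\rho_i'/k_i'\in[1/k_i',2]$, and primes denote updated values.*

*Proof.* Let $J=-h\varepsilon\omega\sum(y-z-\varepsilon)$, summed over plays of the prize. Each summand is at most $1/s$ in absolute value. Up to a constant, the log posterior density is
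$$-\tfrac12\Big(1+\alpha^2\sum_i(k_i-1)+h\varepsilon^2n_\star\Big)\tilde g_0^2+\Big(\alpha h\sum_i\sum\nolimits^{(i)}y+J\Big)\tilde g_0-\sum_i\Big(\tfrac12k_i\tilde g_i^2-(k_iu_i-\alpha\rho_i\tilde g_0)\tilde g_i\Big).$$
Completing the square in each $\tilde g_i$ gives (ii). It also gives (i), since $\rho_i^2/k_i\le k_i-1$. For (iii), substitute $\rho_i'=\rho_i+hb$ and $u_i'=u_i+h(by-u_i)/k_i'$. ∎

Let $c_1=1/(16(L+1))$. Let $C_1$ be a constant depending only on $\delta$, which is fixed in the proof of Lemma 3. Call a history *regular* if it satisfies both of the following.

* **(R1)** $\max_ik_i\le L$ and $n_\star\le t_1$.
* **(R2)** $\max_i|u_i|\le z/10$ and $|\Psi|\le C_1dr$. Moreover, if $\min_ik_i\ge2$, then $\omega\Psi\ge c_1dr$.

Let $\nu$ be the first time at which the history is not regular, capped at $T$.

### 5.2 Behavior of the Agents

**Lemma 2.** *At every regular history, Gaussian IDS has the following properties. So does Gaussian TS if $\ell\ge CK$.*

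*(a) Conditioned on playing pair $i$, the expectation of $|u_i|-bu_i$ is $O(\eta r)$.*

*(b) If $\min_ik_i<2$, a pair with $k_i\le4$ is played with probability at least $T^{-\delta/10}$.*

*(c) A pair with $k_i>L-1$ is played with probability at most $T^{-2}$.*

*(d) If $\min_ik_i\ge2$, the prize is played with probability at most $T^{-2}$.*

*Proof.* **Posterior estimates.** By Lemma 1, $Q\le1+\eta L+o(1)\le2$ and $|J|\le1$. Hence $|\hat g_0|\le C_1\alpha dr+1$. Set $\zeta=(2C_1+4L+4)\eta r$, which is at most $1$ for small $\eta$. Then
$$2\alpha(|\hat g_0|+1)\le\zeta,\qquad\varepsilon(|\hat g_0|+2)\le T^{-\delta/2+o(1)}\le\zeta,\qquad4Lz\alpha^2\le\zeta.$$
The posterior mean and variance of a probe therefore satisfy
$$|\hat x_{i,b}-bu_i|\le\zeta,\qquad1/k_i\le v_{i,b}\le(1+\zeta/z)/k_i. \tag{3}$$
It follows that $z$ lies at least $\sqrt{k_i}(z-bu_i-2\zeta)\ge0.8\sqrt{k_i}\,z$ standard deviations above $\hat x_{i,b}$. By (2),
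$$\tilde{\mathbb P}(\tilde x_{i,b}\ge z)\le\bar\Phi\big(\sqrt{k_i}(z-bu_i-2\zeta)\big)\le e^{-k_iz^2/4},\qquad\tilde{\mathbb E}(\tilde x_{i,b}-z)_+\le e^{-k_iz^2/4}. \tag{4}$$
Our choice of $L$ makes these bounds at most $T^{-4}$ when $k_i\ge(L-1)/2$.

In the other direction,
$$\tilde{\mathbb P}\big(\tilde x_{i,b}\text{ exceeds every other action by at least }\zeta\big)\ge\tfrac12\bar\Phi\big(\sqrt{k_i}(z-bu_i+3\zeta)\big). \tag{5}$$
To see this, condition on a value of $\tilde g_0$ within $1$ of $\hat g_0$. Such values have probability at least $2/3$, and they place all actions other than probes at or below $z+\zeta$. By Lemma 1(ii), the event $\tilde x_{i,b}\ge z+2\zeta$ has conditional probability at least $\bar\Phi(\sqrt{k_i}(z-bu_i+3\zeta))$. On that event, $\tilde x_{i,-b}=2\alpha\tilde g_0-\tilde x_{i,b}<0$. Independently, all other probes stay below $z$ with probability at least $1-2de^{-z^2/4}=1-o(1)$. This proves (5). When $k_i\le2$, its right side is at least $e^{-3z^2}=T^{-0.03\delta}$.

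Finally, if $\min_ik_i\ge2$, then (R2) gives
$$\omega\hat g_0\ge\tfrac12\big(c_1\sqrt{\ell/\eta}-1\big)\ge1+3\sqrt\ell$$
for small $\eta$. In that case,
$$\hat x_\star\le z-\varepsilon,\qquad\tilde{\mathbb P}(\tilde x_\star\ge z)\le T^{-4},\qquad\tilde{\mathbb E}(\tilde x_\star-z)_+\le T^{-4}. \tag{6}$$

**Thompson sampling.** Properties (b), (c), and (d) follow from (5), (4), and (6), respectively.

Property (a) is immediate if $|u_i|\le5\zeta$. Otherwise, by (2), (4), and (5), the odds of the wrong sign against the right sign are at most
$$2\exp\big(-k_i(z-|u_i|+3\zeta)(2|u_i|-5\zeta)\big)\le2e^{-z|u_i|/2}.$$
The expectation in (a) is then at most $4|u_i|e^{-z|u_i|/2}\le3/z$. This is at most $\eta r$ when $\ell\ge CK$.

**Information-directed sampling.** Let $\pi$ be the IDS distribution, and let $p$ be the probability it assigns to probes. The estimates above give $M\le z+o(1)$. Applying (1) to the safe action gives
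$$z\le\Lambda\le M,\qquad\Delta(\pi)\le2(M-z).$$
By (3) and $h=o(1)$, every probe satisfies
$$\Lambda-\hat x_{i,b}\in[0.85z,\,1.15z],\qquad I_{i,b}\in[0.49h/k_i,\,0.51h/k_i].$$
Hence (1) gives $\lambda\le3zL/h$. For a probe $a$ in the support of $\pi$ and any probe $a'$, it also gives
$$\frac{\Lambda-\hat x_a}{\Lambda-\hat x_{a'}}\le\frac{I_a}{I_{a'}}. \tag{7}$$
In particular, any pair $i$ in the support has $k_i\le2\min_jk_j$.

(a) Take $a=(i,b)$ and $a'=(i,-b)$ in (7). By (3) and concavity of the logarithm, the right side is at most $1+\zeta/z$. Thus $\hat x_{a'}-\hat x_a\le2\zeta$. By (3), $bu_i\ge-2\zeta$, and so $|u_i|-bu_i\le4\zeta$.

(b) Every pair in the support has $k_i\le4$. Applying (5) to both probes of a pair with $k_j<2$ shows that every action has $\Delta_a\ge\zeta T^{-0.03\delta}$. Since $I(\pi)\le h(p+\varepsilon^2)$ and $I(\pi)=\Delta(\pi)/(2\lambda)$,
$$p\ge\frac{\zeta T^{-0.03\delta}}{6zL}-T^{-\delta}\ge T^{-\delta/10}.$$

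(c) If the support contains a pair with $k_i>L-1$, then $\min_jk_j\ge(L-1)/2$. By (4) and (6), $M-z\le(2d+1)T^{-4}$. Every probe has $\Delta_a\ge1$, so $p\le\Delta(\pi)\le2(M-z)\le T^{-2}$.

(d) By (6), $\hat x_\star+\lambda I_\star\le z-\varepsilon+2zL\varepsilon^2<\Lambda$. By (1), the prize is not in the support. ∎

### 5.3 Accumulation of Bias

**Lemma 3.** *With probability at least $4/5$, condition (R2) holds at every $t\le\nu$.*

*Proof.* By time $\nu$, each pair has been played at most $L/h$ times. Let $\xi=y-x_{A_t}$ denote the real noise. The variable $h\xi$ is conditionally centered and lies in an interval of length $h/s$. Its conditional variance is $h\theta_{A_t}(1-\theta_{A_t})/\sigma^2$. This is at most $16\eta^2r^2h$ in Case I and at most $r^2h$ in Case II.

Let $N_i=h\sum^{(i)}b\xi$ and $D_i=\alpha+\max_{t\le\nu}|N_i|$. Since $k_iu_i=(k_i-1)g_i+\alpha\rho_ig_0+N_i$,
$$|u_i-(1-1/k_i)g_i|\le D_i\qquad\text{for }t\le\nu. \tag{8}$$
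Doob's inequality gives $\mathbb ED_i=O(\eta r)$ in Case I and $\mathbb ED_i=O(r)$ in Case II.

**The two upper bounds.** By the maximal Azuma–Hoeffding inequality, some $|N_i|$ exceeds $z/40$ by time $\nu$ with probability at most $2d\exp(-\sigma^2z^2/(800L))=o(1)$. Outside this event, (8) gives $|u_i|\le z/10$.

In what follows, an unindexed sum runs over probe plays before time $t\le\nu$, with $u_i$ and $k_i$ evaluated just before each play. By Lemma 1(iii),
$$\Psi=\sum hw\,b(g_i-u_i)+\sum hw(\alpha g_0+\xi),\qquad\frac1{L+1}\le w\le2. \tag{9}$$
Each $w$ is determined before the corresponding reward is drawn. By Doob's inequality, the maximum over $t\le\nu$ of the absolute value of the second sum has expectation $O(\alpha d+\sqrt d\,r)=O(\eta dr)$. The first sum is at most $2L\sum_i(|g_i|+D_i)$ in absolute value.

Hence $\mathbb E\max_{t\le\nu}|\Psi|=O(dr)$. This estimate used only the cap of $L/h$ plays per pair, so its constant does not depend on $C_1$. By Markov's inequality, we can fix $C_1$ so that $\max_{t\le\nu}|\Psi|\le C_1dr$ with probability at least $9/10$.

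**The lower bound.** For each probe play, let $f=|u_i|-bu_i\ge0$. By Lemma 2(a), the total of $hf$ up to time $\nu$ has expectation $O(\eta dr)$.

In each case we find a random variable $E\ge0$ with $\mathbb EE=O(\sqrt\eta\,dr)$ such that, with probability $1-o(1)$,
$$\omega\Psi\ge\frac{dr}{8(L+1)}-E\qquad\text{whenever }t\le\nu\text{ and }\min_ik_i\ge2. \tag{10}$$
At such times every pair has had its first $\lceil1/h\rceil$ plays, each of them made with $k_i<2$.

*Case I.* By (8),
$$b(g_i-u_i)\ge\frac{|g_i|}{k_i}-\frac{|g_i|-bg_i}{k_i}-D_i.$$
The map $u\mapsto|u|-bu$ is 2-Lipschitz and positively homogeneous, so (8) also gives $(1-1/k_i)(|g_i|-bg_i)\le f+2D_i$. The middle fraction is thus at most $(f+2D_i)/\sqrt\eta$ when $k_i\ge1+\sqrt\eta$.

For the remaining plays that fraction is at most $2|g_i|$, and there are at most $2\sqrt\eta/h$ of them per pair. Collecting all negative terms in (9) up to time $\nu$ gives
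$$\Psi\ge\frac1{L+1}\sum\frac{h|g_i|}{k_i}-E,\qquad\mathbb EE=O(\sqrt\eta\,dr).$$
When $\min_ik_i\ge2$, the sum is at least $\frac12\sum_i|g_i|\ge dr/4$. This proves (10).

*Case II.* Here $\sum_i|g_i|\le d/\sqrt\kappa\le\eta dr$, and $-b(g_i-u_i)\ge|u_i|-f-|g_i|$. So (9) gives
$$-\Psi\ge\frac1{L+1}\sum h|u_i|-E',\qquad E'\ge0,\quad\mathbb EE'=O(\eta dr).$$

We bound the sum by comparison with independent random walks. The variable $2sby$ takes values $\pm1$ and equals $1$ with probability $1/2+sbx_{i,b}$. Generate it at the $n$th play of pair $i$ by comparing this probability with an independent uniform variable $V_{i,n}$. Let $B_{i,n}$ be the simple random walk obtained by comparing the same variables with $1/2$.

Since $h/(2s)=r\sqrt h$, after $n\le1/h$ plays of the pair,
$$\big|k_iu_i-r\sqrt h\,B_{i,n}\big|\le D_i':=\frac hs\,\#\big\{j\le1/h:\ |V_{i,j}-\tfrac12|\le s(|g_i|+\alpha)\big\}.$$
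Moreover, $\mathbb E\sum_iD_i'\le2\sum_i(|g_i|+\alpha)=O(\eta dr)$.

The variables $Z_i=h^{3/2}\sum_{n<1/h}|B_{i,n}|$ are i.i.d., with $\mathbb EZ_i^2\le4$. Since $\mathbb E|B_{i,n}|\ge\sqrt{n/3}$ and $h=o(1)$, we have $\mathbb EZ_i\ge1/3$. By Chebyshev's inequality, $\sum_iZ_i\ge d/4$ with probability $1-o(1)$. On that event, whenever $\min_ik_i\ge2$,
$$\sum h|u_i|\ge\frac r2\sum_iZ_i-\sum_iD_i'\ge\frac{dr}8-\sum_iD_i'.$$
This proves (10) with $E=E'+\sum_iD_i'$.

In both cases, Markov's inequality gives $E\le c_1dr$ with probability $1-O(\sqrt\eta)$, and then (10) gives $\omega\Psi\ge c_1dr$. The total failure probability is $1/10+O(\sqrt\eta)+o(1)\le1/5$. ∎

### 5.4 Bounding the Regret

We exclude three events.

1. Condition (R2) fails at some $t\le\nu$. By Lemma 3, this has probability at most $1/5$.
2. Before time $\nu$, the agent plays a pair with $k_i>L-1$, or plays the prize while $\min_ik_i\ge2$. By Lemma 2(c) and (d), this has probability at most $2/T$.
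3. We have $\nu>t_1$, and $\min_ik_i<2$ at time $t_1$. Pairs with $k_i\le4$ can be played at most $4d/h$ times in total. By Lemma 2(b), this event therefore has probability at most $(4d/h)/(t_1T^{-\delta/10})=o(1)$.

With probability at least $1/2$, none of them occurs. Then at time $\nu$, condition (R2) holds and $\max_ik_i\le L$. The prize has not been played during $[t_1,\nu)$, so also $n_\star\le t_1$. The history at time $\nu$ is thus regular, which forces $\nu=T$.

Consequently the prize is never played during $[t_1,T)$. Averaging over $g$,
$$\mathcal R(T)\ge\frac13\cdot\frac12\cdot\frac T2\cdot\frac{s\varepsilon}2=T^{1-\delta/2-o(1)}\ge2T^{1-\delta}.$$
Appendix B now supplies an admissible prior with regret at least $T^{1-\delta}$. When $\kappa=1$, Case I applies and the prior does not involve $\sigma$. ∎

## 6 Conclusion

With correlated actions, overstating variances biases what an agent infers about actions it does not play. For Gaussian IDS, the diffuseness needed to absorb this bias is linear in $\mathcal A$ and the resulting regret is $\mathcal A\sqrt T$, both up to logarithmic factors.

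For Gaussian TS, our construction also requires $K=O(\log T)$. It establishes the exponential blow-up, but leaves the optimally tuned Bayesian regret between $\sqrt{\mathcal AT\log T}$ and $\tilde O(\mathcal A\sqrt T)$. We have not optimized constants, and they are large.

## A Upper Bounds: Proof of Theorem 1

The information gains telescope:
$$\sum_{t<T}I_{t,A_t}=\tfrac12\ln\det(\Sigma_0\Sigma_T^{-1})\le\mathcal I.$$
The inequality is AM–GM, using $\operatorname{tr}(\Sigma_0\Sigma_T^{-1})\le\mathcal A+\bar vT/\sigma^2$. Hence
$$\sum_{t<T}\mathbb E\,\Delta_t(\pi_t)^2\le\Gamma\mathcal I. \tag{11}$$
Write $\beta_t=\|\mu_t-\theta\|_{\Sigma_t^{-1}}$. We also use $v/(\sigma^2+v)\le\ln(1+v/\sigma^2)$ for $v\ge0$.

**Information ratio.** A logarithmic bound of this kind is due to Neu et al. (2022). Let $Z_a$ be the standardized posterior coordinates. Since $\tilde{\mathbb E}e^{Z_a^2/4}=\sqrt2$, Jensen's inequality gives $\tilde{\mathbb E}\max_aZ_a^2\le4\ln2\mathcal A$. For TS, the Cauchy–Schwarz inequality then gives
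$$\Delta_t(\pi)^2\le4\ln(2\mathcal A)\sum_a\pi(a)\Sigma_{t,a,a}\le8(\sigma^2+\bar v)\ln(2\mathcal A)\,I_t(\pi).$$
The ratio of IDS is no larger.

**Part (i).** Following Liu et al., split the one-step regret as
$$\Big(\max_a\theta_a-M_t\Big)+\Delta_{t,A_t}+(\mu_{t,A_t}-\theta_{A_t}).$$
The first term has nonpositive mean by optimism. By (11), the second contributes at most $\sqrt{\Gamma\mathcal IT}$ in total.

For the third, let $v=\Sigma_{t,A_t,A_t}$ and let $R$ be the next reward. Completing the square in Bayes' rule gives the recursive least-squares identity
$$\beta_{t+1}^2+\frac{(R-\mu_{t,A_t})^2}{\sigma^2+v}=\beta_t^2+\frac{(R-\theta_{A_t})^2}{\sigma^2}.$$
The conditional variance of $R$ is at most $1/4$, so
$$\frac{\mathbb E(\mu_{t,A_t}-\theta_{A_t})^2}{\sigma^2+\bar v}\le\mathbb E\beta_t^2-\mathbb E\beta_{t+1}^2+\frac{\mathbb EI_{t,A_t}}{2\sigma^2}.$$
Summing over $t$ and applying Cauchy–Schwarz proves (i).

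**Part (ii).** We use anti-concentration, as in Agrawal and Goyal (2013) and Abeille and Lazaric (2017). Let $a^*$ maximize $\theta$. The real gap $\theta_{a^*}-\theta_a$ lies within $\beta_t$ posterior standard deviations of the posterior mean of $\tilde\theta_{a^*}-\tilde\theta_a$. Therefore
$$\Delta_{t,a}\ge\tilde{\mathbb E}(\tilde\theta_{a^*}-\tilde\theta_a)_+\ge\bar\Phi(\beta_t)(\theta_{a^*}-\theta_a).$$
By (2), (11), and Cauchy–Schwarz,
$$\mathcal R(T)^2\le8\,\Gamma\mathcal I\sum_{t<T}\mathbb Ee^{2\beta_t^2}.$$

Let $S_{a,n}$ be the centered sum of the first $n$ rewards of action $a$, and let $Y_a=\max_{1\le n\le T}4S_{a,n}^2/n$. If $n_a$ counts the plays of $a$ before time $t$, then
$$\Sigma_t^{-1}(\mu_t-\theta)=\Sigma_0^{-1}(\mu_0-\theta)+\sigma^{-2}(S_{a,n_a})_a.$$
Cauchy–Schwarz gives $K\beta_t^2\le\|\theta-\mu\|^2_{\Sigma^{-1}}+\sum_aY_a$.

Given $\theta$, the $Y_a$ are independent. Hoeffding's maximal inequality on dyadic blocks gives $\mathbb P(Y_a\ge y\mid\theta)\le2\log_2(2T)e^{-y/4}$, and so $\mathbb E[e^{Y_a/8}\mid\theta]\le3\log_22T$. Before conditioning on the cube, $\|\theta-\mu\|^2_{\Sigma^{-1}}$ is chi-squared with $\mathcal A$ degrees of freedom. Thus
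$$\mathbb Ee^{K\beta_t^2/8}\le2(4/3)^{\mathcal A/2}(3\log_22T)^{\mathcal A}\le2(4\log_22T)^{\mathcal A}.$$
For $K\ge16$, Jensen's inequality gives $\mathbb Ee^{2\beta_t^2}\le2(4\log_22T)^{16\mathcal A/K}$, which proves (ii). ∎

## B Positive Definite Covariances

In either example, replace the real covariance $\Sigma$ by $\Sigma+I/n$, keeping $\Sigma_0$ equal to $\kappa$ times the real covariance. There are finitely many binary histories of length less than $T$. At each of them, the posterior mean and covariance converge as $n\to\infty$, and hence so do all $\Delta_a$ and $I_a$.

In the limit, the optimal action is almost surely unique and every $\Delta_a$ is positive. The TS probabilities therefore converge. Since $I(\pi)/\Delta(\pi)^2$ is jointly continuous, every limit point of IDS policies is an IDS policy for the singular example.

The limiting Gaussian gives the cube probability greater than $0.99$ and its boundary probability zero. The real priors are thus eventually admissible and converge weakly. Expected regret is jointly continuous in $\theta$ and the action probabilities.

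Suppose that for infinitely many $n$, TS or some IDS policy had less than half the regret guaranteed in the singular example. A convergent subsequence would contradict that guarantee, which holds for every tie-breaking rule. Passing also to a convergent subsequence of values of $\sigma$ makes the argument uniform over $\sigma^2\in[1/4,T^{1-\delta}]$ when $\kappa=1$.

## C The Excess Regret Must Depend on the Imaginary Noise

Theorem 2 in the arXiv version of Liu et al. (2022) states that, under optimism and for a jointly Gaussian learning target $\tilde\chi$,
$$\mathcal R(T)\le\sqrt{\mathbb I(\tilde\chi;\tilde\theta)\,\tilde\Gamma_{\tilde\chi,\epsilon}\,T}+\epsilon T+\gamma\sqrt{2\,\mathbf d_{\rm KL}\,T}.$$
Here $\tilde\Gamma_{\tilde\chi,\epsilon}$ is the information ratio with tolerance $\epsilon$, $\gamma$ is the supremum of the posterior means, and $\mathbf d_{\rm KL}$ is the divergence between the priors. We have not used this bound, and the following example shows that it needs a correction.

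For an integer $k\ge100$, let $\theta_1\sim\mathrm{Beta}(2k,k)$ and $\theta_2\sim\mathrm{Beta}(k,2k)$ be independent. Take $\mu_0=(2/3,1)$, $\Sigma_0=I/100$, and $\sigma^2=3k/100$. These satisfy the hypotheses of their Lemma 1, so optimism holds.

The agent that plays the larger posterior mean selects action 2 for the first $k$ steps, because $\mu_{t,2}\ge3k/(3k+t)\ge3/4$. Hence $\mathcal R(k)\ge k/3$.

Its imaginary one-step regret is below $1/10$ at every history. So $\tilde\Gamma_{\tilde\chi,1/10}=0$ for their Gaussian target, which has finite mutual information. Also $\gamma=1$, and $\mathbf d_{\rm KL}=O(\ln k)$ because each Beta density is at most $3k$. At $T=k$ the stated bound is $k/10+O(\sqrt{k\ln k})$, which is less than $k/3$ for large $k$.
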